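# The largest improvement upon Maruyama's quasi-admissible estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** The problem treated is estimation of a $p$-variate normal mean under quadratic loss, for fixed $p\ge3$. Maruyama's estimators $\delta_\alpha$ run from the harmonic-prior Bayes estimator ($\alpha=1$) to the positive-part James–Stein estimator ($\alpha=\infty$), and the unbiased estimator of risk cannot detect any improvement upon them. We determine how much they can be improved by any means. Among all estimators whose risk nowhere exceeds that of $\delta_\alpha$, the largest risk reduction at the origin is of exact order $\varepsilon^2\exp\{-2b\sqrt{2\log(1/\varepsilon)}\}$, where $\varepsilon=1-1/\alpha$. Here $b$ is the distance from the real axis to the nearest complex zero of the harmonic marginal density. As $\alpha\downarrow1$ we also find the leading coefficient, which oscillates, and the limiting shape of the optimal risk reduction.

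## 1. Introduction

Suppose that $X\sim N_p(\theta,I_p)$ with $p\ge3$, and that an estimator $\delta$ is judged by its risk $R(\theta,\delta)=E_\theta\|\delta(X)-\theta\|^2$. After Stein (1956) proved that $X$ is inadmissible, James and Stein (1961) showed that it is dominated by
$$\delta_{JS}(X)=\{1-(p-2)/\|X\|^2\}X .$$
This estimator is in turn dominated by its positive part $\delta_{JS}^+$, which is inadmissible by the complete class theorem of Brown (1971).

Kubokawa (1991) found an admissible improvement upon $\delta_{JS}$, namely the generalized Bayes estimator $\delta_K$ for the harmonic prior $\pi_0(\theta)=\|\theta\|^{2-p}$ of Stein (1974). At $\theta=0$, however, $\delta_K$ and $\delta_{JS}$ have the same risk. To gain at the origin, Maruyama (2007) introduced
$$\delta_\alpha(X)=\Big(1-\frac{\phi_\alpha(\|X\|^2)}{\|X\|^2}\Big)X,\qquad 
\phi_\alpha(w)=p-2-\Big\{\sum_{i=0}^\infty w^i\prod_{j=0}^i\frac1{p-2+2j/\alpha}\Big\}^{-1}. \tag{1.1}$$
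Here $\delta_1=\delta_K$ and $\delta_\infty=\delta_{JS}^+$. Using the condition of Kubokawa (1994), he proved that $\delta_\alpha$ dominates $\delta_{JS}$, strictly at the origin when $\alpha>1$. He also proved that $\delta_\alpha$ is quasi-admissible: no perturbation of its shrinkage factor lowers the unbiased estimator of risk everywhere. His paper ends by asking whether $\delta_\alpha$ is admissible for $\alpha>1$, and by pointing out the difficulty of improving upon it if it is not.

The closest earlier work concerns the endpoint $\alpha=\infty$. Bock (1988) and Brown (1988) showed that the unbiased estimator of risk cannot yield an improvement upon $\delta_{JS}^+$, and Shao and Strawderman (1994) nevertheless constructed one. More recently, Maruyama and Takemura (2025, 2026) gave new classes of smooth estimators dominating $\delta_{JS}$. These papers exhibit improvements or exclude a method of proof. To our knowledge, the largest possible improvement upon $\delta_\alpha$ has not been determined.

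In this paper we study that quantity. For an arbitrary estimator $\delta$, not necessarily equivariant, put $D_\delta(\theta)=R(\theta,\delta_\alpha)-R(\theta,\delta)$, and let
$$G(\alpha)=\sup\{D_\delta(0):\ D_\delta(\theta)\ge0\ \text{for all }\theta\}. \tag{1.2}$$
We show that, for fixed $p$ and all $1<\alpha\le\infty$,
$$G(\alpha)\asymp\varepsilon^2\exp\{-2b\sqrt{2\log(1/\varepsilon)}\},\qquad\varepsilon=1-1/\alpha, \tag{1.3}$$
with $b$ as in the abstract. For example, $b=\sqrt{2\pi}$ when $p=4$. In particular $\delta_\alpha$ is inadmissible for $\alpha>1$, but the point of (1.3) is the size. As $\alpha\downarrow1$, the estimator $\delta_\alpha$ gains an amount of order $\varepsilon$ over $\delta_{JS}$ at the origin, while no estimator dominating it can add more than $o(\varepsilon^2)$.

The rate has a simple explanation. Smoothing a prior by the normal density damps the frequency $\omega$ by $e^{-\omega^2/2}$. The pseudo-marginal of $\delta_\alpha$ contains this frequency with amplitude about $\varepsilon e^{-b\omega}$. Hence a prior can imitate $\delta_\alpha$ only up to the frequency $\xi$ at which the two amplitudes agree, and the possible improvement comes from the frequencies beyond $\xi$.

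Section 2 prepares bounds on risk differences and locates the complex zeros. In Section 3 we prove (1.3), together with an asymptotic equivalent of $G(\alpha)$ as $\alpha\downarrow1$.

## 2. Risk differences and the harmonic marginal

We identify even functions on $\mathbb R$ with radial functions on $\mathbb R^p$. We write $r=\|x\|$, and a prime denotes differentiation in $r$. Let $\varphi$ be the $N_p(0,I_p)$ density and put
$$Pf=\varphi*f,\qquad \langle f\rangle=\frac1{|\mathbb S^{p-1}|}\int_{\mathbb R^p}f(x)\,dx .$$
Thus $\langle f\rangle=\int_0^\infty f(r)r^{p-1}dr$ for radial $f$. We write $\hat f(\omega)=\int_{\mathbb R}f(r)e^{i\omega r}dr$, and call the support of a Fourier transform the spectrum. The Schwartz space is denoted by $\mathcal S$. Constants may depend on $p$, and $A\asymp B$ means that $A/B$ lies between two positive constants.

With $\nu=p/2-1$ and $1\le\alpha<\infty$, define
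$$F_\alpha(z)=\frac{(\alpha/2)^{\alpha\nu}}{\Gamma(\alpha\nu)}\int_0^1\lambda^{\alpha\nu-1}e^{-\alpha\lambda z^2/2}d\lambda,\qquad m_\alpha(r)=F_\alpha(r)^{1/\alpha}.$$
Then $\delta_\alpha(x)=x+\nabla\log m_\alpha$ (Maruyama, 2007, Section 3). The function $m=m_1$ is entire and equals the harmonic marginal $P\pi_0$. For $\operatorname{Re}z>0$,
$$z^{2\alpha\nu}F_\alpha(z)=1-Q_\alpha(z),\qquad Q_\alpha(z)=\frac{2(\alpha/2)^{\alpha\nu}}{\Gamma(\alpha\nu)}\int_z^\infty t^{2\alpha\nu-1}e^{-\alpha t^2/2}dt. \tag{2.1}$$
Consequently
$$m_\alpha(r)=r^{2-p}\exp\Big(-\int_r^\infty\{p-2-\phi_\alpha(t^2)\}\frac{dt}t\Big),$$
and we use this formula to define $m_\infty$. Since $\phi_\alpha(w)$ increases continuously with $\alpha$ to $\min(w,p-2)$, the value $m_\alpha(r)$ is continuous in $\alpha\in[1,\infty]$. Moreover, uniformly in $\alpha$,
$$m_\alpha(r)\asymp(1+r)^{2-p},\qquad |m_\alpha'/m_\alpha|\le\sqrt{p-2}. \tag{2.2}$$

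Every derivative of $Q_\alpha(z)$ in $(\alpha,z)$ is $O(e^{-(\operatorname{Re}z)^2/4})$ as $\operatorname{Re}z\to\infty$, uniformly for $1\le\alpha\le2$ and bounded $\operatorname{Im}z$. Taylor's formula, applied to $m_\alpha=F_\alpha^{1-\varepsilon}$, therefore gives
$$m_\alpha=m+\varepsilon u+\varepsilon^2\rho_\alpha,\qquad u=\partial_\alpha F_\alpha\big|_{\alpha=1}-m\log m, \tag{2.3}$$
where $u\in\mathcal S$ and $\{\rho_\alpha:1<\alpha\le2\}$ is bounded in $\mathcal S$.

The first lemma will give the upper bounds. Its proof uses the method of Blyth (1951), with a logarithmic cutoff as in Brown and Hwang (1982).

**Lemma 2.1.** *Let $\alpha<\infty$, and let $\delta=\delta_\alpha+g$ satisfy $D_\delta\ge0$. Let $s$ be integrable on $\mathbb R^p$ with $|s|\le\pi_0/2$, and put $M=P(\pi_0+s)$. Then*
$$\langle D_\delta(\pi_0+s)\rangle\le\mathcal E,\qquad\langle\|g\|^2M\rangle\le4\mathcal E,\qquad\text{where }\ \mathcal E=\langle\|\nabla\log(M/m_\alpha)\|^2M\rangle .$$

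*Proof.* Both risks are at most $p$, so $E_\theta\|g\|^2\le4p$. Expanding the squares gives
$$D_\delta=-2\operatorname{div}Pg-P(2g\cdot\nabla\log m_\alpha+\|g\|^2). \tag{2.4}$$
By Fubini's theorem, every integrable $\mu$ satisfies
$$\langle D_\delta\mu\rangle=\big\langle2g\cdot(\nabla P\mu-P\mu\,\nabla\log m_\alpha)-\|g\|^2P\mu\big\rangle. \tag{2.5}$$
We show that (2.5) also holds for $\mu=\pi_0$.

Put $c=2^{-\nu}/\Gamma(\nu)$ and $\chi_n(\lambda)=(1+n^{-1}\log\lambda)_+$. Let $\pi_n$ be the mixture of the $N_p(0,\lambda^{-1}(1-\lambda)I_p)$ densities with respect to $c(2\pi)^{p/2}\lambda^{-2}\chi_n^2\,d\lambda$ on $(0,1)$. Then $\pi_n$ is integrable, $\pi_n\uparrow\pi_0$, and
$$M_n=P\pi_n=c\int_0^1\lambda^{\nu-1}\chi_n^2e^{-\lambda r^2/2}d\lambda\ \uparrow\ m .$$
An integration by parts yields
$$r\Big(\log\frac{M_n}m\Big)'=2ce^{-r^2/2}\Big(\frac1{M_n}-\frac1m\Big)-\frac{4c}{nM_n}\int_0^1\lambda^{\nu-1}\chi_ne^{-\lambda r^2/2}d\lambda .$$
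Square each term on the right and integrate it against $M_nr^{p-3}dr$. The first integral tends to zero by dominated convergence, because $M_n\ge M_1\ge c'e^{-r^2/2}$. By the Cauchy–Schwarz inequality, the second is at most $Cn^{-2}\int_{e^{-n}}^1d\lambda/\lambda=C/n$. Hence $\langle\|\nabla\log(M_n/m)\|^2M_n\rangle\to0$.

Also $\langle\|\nabla\log(m/m_\alpha)\|^2m\rangle<\infty$ by (2.1). Since $\langle D_\delta\pi_n\rangle\ge0$, (2.5) and the Cauchy–Schwarz inequality show that $\langle\|g\|^2M_n\rangle$ is bounded. Thus $\langle\|g\|^2m\rangle<\infty$, and we may let $n\to\infty$ in (2.5). Adding the identity for $s$, we obtain
$$0\le\langle D_\delta(\pi_0+s)\rangle=\big\langle\{2g\cdot\nabla\log(M/m_\alpha)-\|g\|^2\}M\big\rangle,$$
which implies both inequalities. ∎

The lower bounds come from oscillating perturbations. Let $q(r)=(1+r)^{-3}$ and $\|f\|_*=\sup|f|/q$. For a continuous radial $f$ with $\|f\|_*<\infty$, put
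$$\gamma_f(r)=\frac1{2r^{p-1}m_\alpha(r)}\times\begin{cases}-\int_0^rf(t)m_\alpha(t)t^{p-1}dt,&r\le1,\\[2pt] \ \int_r^\infty f(t)m_\alpha(t)t^{p-1}dt,&r>1.\end{cases}$$

**Lemma 2.2.**

1. *Uniformly in $\alpha\in[1,\infty]$, $|\gamma_f(r)|\le C\|f\|_*(1+r)^{-2}$. If $\langle fm_\alpha\rangle=0$, then $\delta=\delta_\alpha+\gamma_f(\|X\|)X/\|X\|$ satisfies $D_\delta=P(f-\gamma_f^2)$.*
2. *Let $H$ be holomorphic near the closed upper half-plane, with $H(-\bar z)=\overline{H(z)}$. Suppose that, for some $\kappa\ge0$,*
$$|H(z)|\le Ce^{-\kappa\operatorname{Im}z}|z|^p(1+|z|)^{-p-3}\qquad(\operatorname{Im}z\ge0).$$
*Put $h_\tau(r)=r^{1-p}\operatorname{Re}\{e^{i\tau r}H(r)\}$ for $r>0$. Then, uniformly in $\tau\ge0$,*
$$\|h_\tau\|_*\le C,\qquad|Ph_\tau|\le Ce^{-\tau^2/2-\kappa\tau}Pq .$$

*Proof.* [part 1] The bound follows from (2.2). When $\langle fm_\alpha\rangle=0$ the two expressions for $\gamma_f$ agree, and $g=\gamma_f\,x/r$ satisfies $-2\operatorname{div}(m_\alpha g)=fm_\alpha$. Now apply Stein's identity to (2.4).

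[part 2] The first bound is immediate. The function
$$k_\theta(z)=(2\pi)^{-p/2}\int_{\mathbb S^{p-1}}\exp\{-(z^2-2z\,e\cdot\theta+\|\theta\|^2)/2\}\,de$$
is even and entire, and $|k_\theta(x+iy)|\le e^{y^2/2}k_\theta(x)$. We have $Ph_\tau(\theta)=\frac12\int_{\mathbb R}e^{i\tau r}H(r)k_\theta(r)\,dr$. Moving the contour to $\operatorname{Im}z=\tau$ gives
$$|Ph_\tau|\le Ce^{-\tau^2/2-\kappa\tau}P(r^{1-p}q).$$
Finally $P(r^{1-p}q)\le CPq$, since $P(r^{1-p}1_{\{r\le1\}})$ decays exponentially and $Pq\ge cq$. ∎

We turn to the zeros. The last step of the next proof is the Tait–Kneser argument that an arc of monotone curvature cannot cross itself.

**Lemma 2.3.** *For $1\le\alpha<\infty$, $F_\alpha$ has zeros. They are simple and lie off the coordinate axes. Among the zeros of $m$ in the open first quadrant, exactly one has the smallest imaginary part.*

*Proof.* As a function of $z^2$, $F_\alpha$ is entire of exponential type. If it had no zeros it would be an exponential, contrary to (2.1). It is positive on both axes. By (2.1), $zF_\alpha'+2\alpha\nu F_\alpha$ is a positive multiple of $e^{-\alpha z^2/2}$, so the zeros are simple. Again by (2.1), $m$ has finitely many zeros in each horizontal strip. It remains to show that two zeros in the first quadrant cannot have the same imaginary part.

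We have $e^{z^2/2}m(z)=m(0)\sum_kd_k(z^2/p)^k$, where $d_k=\prod_{j=1}^kp/(p-2+2j)$ is nonincreasing, $d_0=1$ and $d_k\to0$. For $|y|<1$,
$$(1-y)\sum_{k\ge0}d_ky^k=1-\sum_{k\ge1}(d_{k-1}-d_k)y^k\ne0 .$$
Hence every zero satisfies $|z|^2\ge p$.

Suppose that $x_1+iy$ and $x_2+iy$ are zeros, with $0<x_1<x_2$ and $y>0$. Put $n=p-3$ and $z=x+iy$. By (2.1), $\int_{x_1}^{x_2}z^ne^{-z^2/2}dx=0$. The integrand is a positive constant times $\varrho\,\beta'e^{-i\beta}$, where
$$\beta(x)=xy-n\arg z,\qquad\beta'=\frac{y(t+n)}t,\qquad\varrho(x)=\frac{t^{n/2+1}e^{-t/2}}{t+n},\qquad t=|z|^2.$$
Since $d\log\varrho/dt=(n^2+2n-t^2)/\{2t(t+n)\}<0$ for $t\ge p$, we have $\varrho'<0$ on $[x_1,x_2]$. As $\beta$ is not constant, integration by parts gives
$$\Big|\int_{x_1}^{x_2}\varrho\,\beta'e^{-i\beta}dx\Big|\ge\varrho(x_1)-\varrho(x_2)-\Big|\int_{x_1}^{x_2}\varrho'e^{-i\beta}dx\Big|>0,$$
a contradiction. ∎

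Denote this zero by $\zeta=a+ib$, and put $\zeta_1=\zeta$ and $\zeta_2=-\bar\zeta$. Choose $b'>b$ so that these are the only zeros of $m$ in the strip $0\le\operatorname{Im}z\le b'$.

**Lemma 2.4.** *Let $A$ be holomorphic near this strip and of polynomial growth in it. As $\omega\to+\infty$,*
$$\int_{\mathbb R}e^{i\omega r}A(r)u(r)\,dr=\frac{2\pi i}{\omega^2}\sum_{j=1}^2A(\zeta_j)m'(\zeta_j)e^{i\omega\zeta_j}+O(\omega^{-3}e^{-b\omega}).$$

*Proof.* Cut the strip vertically upward from $\zeta_1$ and $\zeta_2$. By (2.3), $u$ continues analytically to the cut strip, and by (2.1) it is $O(e^{-(\operatorname{Re}z)^2/4})$ there. Its value on the right side of a cut minus its value on the left is $-2\pi i\,m$. Move the contour to $\operatorname{Im}z=b'$, passing around the cuts. The horizontal part is $O(e^{-b'\omega})$. The cut at $\zeta_j$ contributes
$$2\pi e^{i\omega\zeta_j}\int_0^{b'-b}(Am)(\zeta_j+it)e^{-\omega t}dt,$$
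and $(Am)(\zeta_j+it)=itA(\zeta_j)m'(\zeta_j)+O(t^2)$. ∎

We need two more facts on functions with bounded spectrum.

**Lemma 2.5.** *Let $U\in\mathcal S$ be real and even, with spectrum in $[-\tau,\tau]$, $\tau\ge1$. There is a continuous real radial function $s$ on $\mathbb R^p$ such that $Ps=U$ and, for each integer $N\ge0$,*
$$(1+\|\theta\|)^N|s(\theta)|\le C_N\tau^{N+p}K_N,\qquad K_N=\max_{k\le N}\sup_\omega e^{\omega^2/2}|\hat U^{(k)}(\omega)| .$$

*Proof.* Extend $U$ to an entire function on $\mathbb C^p$ by $\tilde U(y)=U(\sqrt{y\cdot y})$. Put $s(\theta)=E\,\tilde U(\theta+iZ)$ with $Z\sim N_p(0,I_p)$. If $Z'$ is an independent copy of $Z$, the law of $Z'+iZ$ is invariant under multiplication by unit complex numbers. So $Ps=U$ by the mean value property.

Fourier inversion gives
$$(1+|z|)^N|U(z)|\le C_NK_N\int_{-\tau}^\tau e^{|\omega||\operatorname{Im}z|-\omega^2/2}d\omega .$$
If $z^2=(\theta+iZ)\cdot(\theta+iZ)$, then $|\operatorname{Im}z|\le\|Z\|$ and $1+\|\theta\|\le(1+|z|)(1+\|Z\|)$. The bound follows because $E(1+\|Z\|)^Ne^{|\omega|\|Z\|-\omega^2/2}\le C_N\tau^{N+p-1}$ for $|\omega|\le\tau$. ∎

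The last lemma is a classical extremal inequality; compare Holt and Vaaler (1996). Let $\Phi_0(r)=\{4J_1(r/2)/r\}^2$, where $J_1$ is the Bessel function. This function has spectrum in $[-1,1]$, with $\Phi_0(0)=1$ and $\int_0^\infty\Phi_0(r)r\,dr=8$.

**Lemma 2.6.** *Let $\Phi$ be an even entire function of exponential type at most $1$, nonnegative and polynomially bounded on $\mathbb R$. Then $\Phi(0)\le\frac18\int_0^\infty\Phi(r)r\,dr$, with equality only if $\Phi=\Phi(0)\Phi_0$.*

*Proof.* Assume that the integral is finite. By Akhiezer's factorization theorem (Boas, 1954, Section 7.5), $\Phi=|E|^2$ on $\mathbb R$ for an entire $E$ of exponential type at most $1/2$. If $E_e$ and $E_o$ are its even and odd parts, then $\int_0^\infty\Phi\,r\,dr=\int_0^\infty(|E_e|^2+|E_o|^2)r\,dr$.

The function $E_e(\|y\|)$ belongs to $L^2(\mathbb R^2)$ and is entire of type at most $1/2$. By the Paley–Wiener theorem (Stein and Weiss, 1971, Section III.4), its spectrum lies in the disc of radius $1/2$. The Cauchy–Schwarz inequality and Plancherel's formula give
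$$|E_e(0)|^2\le(2\pi)^{-2}\cdot\frac\pi4\cdot2\pi\int_0^\infty|E_e|^2r\,dr .$$
Equality in the lemma forces $E_o=0$ and a Fourier transform that is constant on the disc. ∎

## 3. The largest improvement upon $\delta_\alpha$

In this section we evaluate $G(\alpha)$, along with the largest total improvement under the harmonic prior,
$$T(\alpha)=\sup\{\langle D_\delta\pi_0\rangle:D_\delta\ge0\}.$$
For $1<\alpha\le\infty$ define
$$\xi=b+\sqrt{b^2+2\log(1/\varepsilon)},\qquad\eta=\varepsilon e^{-b\xi}=e^{-\xi^2/2}. \tag{3.1}$$

The leading coefficient involves the Szegő outer function of the weight $\Omega(r)=|r|^{p-1}/m(r)$, familiar from prediction theory (Dym and McKean, 1976):
$$W(z)=\exp\Big(\frac z{\pi i}\int_0^\infty\frac{\log\Omega(r)}{r^2-z^2}dr\Big),\qquad\operatorname{Im}z>0 .$$
We have $W(-\bar z)=\overline{W(z)}$, and $\log|W|^2$ is the Poisson integral of $\log\Omega$. Hence, by (2.2),
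$$|W(z)|^2\asymp|z|^{p-1}|z+i|^{p-2},\qquad\lim_{\kappa\downarrow0}|W(r+i\kappa)|^2=\Omega(r)\quad(r\ne0). \tag{3.2}$$
Put $B=m'(\zeta)W(\zeta)\ne0$ and
$$I(\xi)=2\pi\Big\{\frac{|B|^2}b+\operatorname{Im}\frac{B^2e^{2ia\xi}}\zeta\Big\}.$$
This is a nonconstant periodic function, and it is strictly positive because $|\zeta|>b$. We can now state our main result.

**Theorem 3.1.** *Fix $p\ge3$.*

1. *As $\alpha\downarrow1$,*
$$G(\alpha)=\{1+o(1)\}\frac{I(\xi)}8\,\varepsilon^2e^{-2b\xi},\qquad T(\alpha)=\{1+o(1)\}\frac{I(\xi)}{\xi^2}\,\varepsilon^2e^{-2b\xi}.$$
2. *Suppose that $\delta$, depending on $\alpha$, satisfies $D_\delta\ge0$ and $D_\delta(0)/G(\alpha)\to1$ as $\alpha\downarrow1$. Then the average of $D_\delta/G(\alpha)$ over the sphere $\|\theta\|=y/\xi$ converges to $\{4J_1(y/2)/y\}^2$, uniformly for bounded $y$.*
3. *There are positive constants $c$ and $C$, depending only on $p$, such that*
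$$c\,\varepsilon^2e^{-2b\xi}\le G(\alpha)\le C\varepsilon^2e^{-2b\xi}\qquad\text{for all }1<\alpha\le\infty .$$

Since $\xi-\sqrt{2\log(1/\varepsilon)}$ is bounded, part 3 is the same as (1.3).

*Proof.* For parts 1 and 2 it suffices to work along an arbitrary sequence $\alpha\downarrow1$ on which $e^{ia\xi}$ converges. Put
$$c_j=m'(\zeta_j)\lim e^{i\xi\operatorname{Re}\zeta_j},\qquad L(z)=\sum_{j=1}^2\frac{c_jW(\zeta_j)}{z-\zeta_j},\qquad I=\int_{\mathbb R}|L(r)|^2dr .$$
Then $c_2=-\bar c_1$ and $L(-\bar z)=\overline{L(z)}$. The formula $\int_{\mathbb R}(r-\zeta_j)^{-1}(r-\bar\zeta_k)^{-1}dr=2\pi i/(\zeta_j-\bar\zeta_k)$ shows that $I=\lim I(\xi)$.

Below, $\kappa>0$ is small and fixed while $\alpha\downarrow1$, and is afterwards sent to zero. Implied constants may depend on $\kappa$. Note that $\varepsilon^2=o(\eta\xi^{-N})$ for every $N$.

**[part 1, upper bound for $T$]** We construct a prior whose marginal reproduces $m_\alpha$ except at frequencies near and beyond $\xi$. Let
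$$Y(z)=\frac{\exp(2i\kappa z-\kappa\sqrt{1-iz})}{W(z+i\kappa)},\qquad V(z)=\sum_{j=1}^2\frac{c_j}{z-\zeta_j}\frac{Y(z)}{Y(\zeta_j)} .$$
The function $V$ is holomorphic and rapidly decreasing in a strip around $\mathbb R$, so $V\in\mathcal S$. Its Fourier transform is real because $V(-r)=\overline{V(r)}$. Closing the contour upward gives
$$\hat V(t)=2\pi i\sum_jc_je^{it\zeta_j}\qquad(t\ge-2\kappa). \tag{3.3}$$
By (3.2), $|Y|^2\Omega$ is bounded on $\mathbb R$ uniformly in $\kappa$, and tends to $1$ almost everywhere as $\kappa\downarrow0$. Also $Y(\zeta_j)\to1/W(\zeta_j)$. By dominated convergence,
$$\lim_{\kappa\downarrow0}\int_{\mathbb R}|V|^2\Omega\,dr=I. \tag{3.4}$$

Take a smooth real $\chi$ that equals $0$ on $(-\infty,-2\kappa]$ and $1$ on $[-\kappa,\infty)$. Define $V_\xi$ by
$$\hat V_\xi(t)=\chi(t)\,\xi^2e^{b\xi}\hat u(\xi+t)+\{1-\chi(t)\}\chi(t+\xi/2)\hat V(t).$$
Lemma 2.4 with $A(z)=(iz)^k$, $k=0,1,\dots$, and (3.3) show that $V_\xi\to V$ in $\mathcal S$. Put
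$$v(r)=2\xi^{-2}e^{-b\xi}\operatorname{Re}\{e^{-i\xi r}V_\xi(r)\}.$$
This function is even, and $\hat v(\omega)=\xi^{-2}e^{-b\xi}\{\hat V_\xi(\omega-\xi)+\hat V_\xi(-\omega-\xi)\}$. For large $\xi$, therefore, $\hat u-\hat v$ vanishes on $|\omega|\ge\xi-\kappa$. Each of its derivatives is $O(e^{-b|\omega|})$ uniformly in $\xi$. By (3.1),
$$\varepsilon\max_{|\omega|\le\xi-\kappa}e^{\omega^2/2-b|\omega|}=O(e^{-\kappa\xi}).$$
Lemma 2.5 now provides $s$ with $Ps=\varepsilon(u-v)$ and $|s(\theta)|\le o(1)(1+\|\theta\|)^{-p-1}$. In particular $s$ is integrable, and $s/\pi_0\to0$ uniformly.

Let $M=P(\pi_0+s)$. Then $M/m\to1$ uniformly, and $m_\alpha-M=\varepsilon v+\varepsilon^2\rho_\alpha$ by (2.3). Using (2.2), we get
$$M\Big(\log\frac M{m_\alpha}\Big)'=-\frac{2\eta}\xi\Big[\operatorname{Im}\{e^{-i\xi r}V(r)\}+o(1)(1+r)^{-2p}\Big]$$
uniformly in $r\ge0$. By the Riemann–Lebesgue lemma, the quantity $\mathcal E$ of Lemma 2.1 is
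$$\mathcal E=\frac{\eta^2}{\xi^2}\Big\{\int_{\mathbb R}|V|^2\Omega\,dr+o(1)\Big\}.$$
Lemma 2.1 and (3.4) give
$$\limsup\xi^2T(\alpha)/\eta^2\le I,\qquad\langle\|g\|^2m\rangle=O(\eta^2), \tag{3.5}$$
the latter uniformly over all $\delta=\delta_\alpha+g$ with $D_\delta\ge0$.

**[part 1, upper bound for $G$]** For each $\alpha$ take any $\delta$ with $D_\delta\ge0$, and set $\Phi_\xi(y)=\eta^{-2}D_\delta(y/\xi)$ for $y\in\mathbb R^p$. By (3.5), $\limsup\langle\Phi_\xi\pi_0\rangle\le I$.

Let $k$ be a Schwartz function on $\mathbb R^p$ whose Fourier transform equals $1$ on a ball of radius greater than $1$, and put $k_\xi=\xi^pk(\xi\,\cdot)$. The Fourier transform of $\varphi-k_\xi*\varphi$ vanishes on that ball dilated by $\xi$. Hence every Schwartz seminorm of $\varphi-k_\xi*\varphi$ is $o(e^{-\xi^2/2})=o(\eta)$.

The difference $D_\delta-k_\xi*D_\delta$ is given by (2.4) with $\varphi$ replaced by $\varphi-k_\xi*\varphi$. By (2.2), (3.5) and the Cauchy–Schwarz inequality, it is bounded in absolute value by $o(\eta^2)(1+\|\theta\|)^p$. Thus
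$$|\Phi_\xi-k*\Phi_\xi|(y)\le o(1)(1+\|y\|)^p. \tag{3.6}$$

Since $\langle\Phi_\xi\pi_0\rangle$ is bounded, $k*\Phi_\xi$ and its gradient are $O((1+\|y\|)^p)$ uniformly in $\xi$. So every subsequence has a further subsequence along which $\Phi_\xi$ converges locally uniformly to a polynomially bounded $\Phi\ge0$. By (3.6), $\Phi=k*\Phi$ for every $k$ as above. Therefore the spectrum of $\Phi$ lies in the closed unit ball.

By the Paley–Wiener–Schwartz theorem, the spherical average $\bar\Phi(r)$ extends to an even entire function of exponential type at most $1$. Lemma 2.6 and Fatou's lemma give
$$\Phi(0)\le\frac18\int_0^\infty\bar\Phi(r)r\,dr=\frac18\langle\Phi\pi_0\rangle\le\frac I8. \tag{3.7}$$
Hence $\limsup G(\alpha)/\eta^2\le I/8$.

**[part 1, lower bounds]** We construct estimators attaining both bounds. Let $K(z)=-4\overline{L(\bar z)}$, whose poles lie in the lower half-plane, and put
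$$H(z)=e^{i\kappa z}\Big(\frac z{z+i\kappa}\Big)^p\frac{W(z+i\kappa)K(z)}{(1-i\kappa z)^{p+3}},\qquad h(r)=r^{1-p}\operatorname{Re}\{e^{i\xi r}H(r)\}.$$
By (3.2), $H$ satisfies the assumptions of part 2 of Lemma 2.2. Define the real numbers
$$\ell_\kappa=-\pi i\sum_jc_jH(\zeta_j),\qquad d_\kappa=\frac1{16}\int_{\mathbb R}\frac{|H|^2}\Omega\,dr .$$
The residue theorem gives $2\pi i\sum_jc_jW(\zeta_j)K(\zeta_j)=\int_{\mathbb R}LK\,dr=-4I$. Also $|H|^2/\Omega\le C|K|^2$ uniformly in $\kappa$, by (3.2). Therefore
$$\ell_\kappa\to2I,\qquad d_\kappa\to I\qquad(\kappa\downarrow0). \tag{3.8}$$

We first evaluate $\langle hm_\alpha\rangle=\frac12\int_{\mathbb R}e^{i\xi r}Hm_\alpha\,dr$ by means of (2.3). Since $|m(x+iy)|\le m(0)e^{y^2/2}$, moving the contour to $\operatorname{Im}z=\xi$ shows that $m$ contributes $O(\eta e^{-\kappa\xi})$. The remainder $\varepsilon^2\rho_\alpha$ contributes $O(\varepsilon^2)$. Lemma 2.4 applies to $\varepsilon u$, and gives
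$$\langle hm_\alpha\rangle=-\eta\xi^{-2}\{\ell_\kappa+o(1)\}. \tag{3.9}$$

Next put $\sigma(r)=-\frac12r^{1-p}\operatorname{Im}\{e^{i\xi r}H(r)\}$, which is $O((1+r)^{-2})$. For $k\le2$, the derivative $H^{(k)}$ is $O(r^{p-k})$ on $[0,1]$ and, by Cauchy's estimate, $O(r^{-3})$ on $[1,\infty)$. For the same $k$ we have $m_\alpha^{(k)}=O((1+r)^{2-p})$ by (2.3). Two integrations by parts in the definition of $\gamma_h$, and the Riemann–Lebesgue lemma, give respectively
$$\gamma_h=\xi^{-1}\sigma+O(\xi^{-2})(1+r)^{-2},\qquad\langle\sigma^2m_\alpha\rangle\to d_\kappa. \tag{3.10}$$

It remains to place the gain near the origin. Take an even $\psi\in\mathcal S$ with spectrum in $[-1,1]$ and $0\le\psi\le\psi(0)=1$. Put
$$\Psi(r)=\Phi_0((1-2\kappa)r)\,\psi(\kappa r),\qquad j_\kappa=\int_0^\infty\Psi(r)r\,dr\le\frac8{(1-2\kappa)^2}.$$
Then $\Psi\in\mathcal S$ has spectrum in $[-1+\kappa,1-\kappa]$. Lemma 2.5 gives a radial $s_1$ with
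$$Ps_1(\theta)=\Psi(\xi\|\theta\|),\qquad\|s_1\|_*=O(\xi^{p+3}e^{(1-\kappa)^2\xi^2/2})=O(\eta^{\kappa-1}).$$
We have $\langle s_1m\rangle=\langle(Ps_1)\pi_0\rangle=j_\kappa/\xi^2$, whereas $\langle s_1(m_\alpha-m)\rangle=O(\varepsilon\eta^{\kappa-1})=o(\xi^{-2})$.

Now define
$$f=\eta h+\eta^2\xi^{-2}(\sigma^2+\kappa q)+\lambda\eta^2s_1,$$
with $\lambda$ chosen so that $\langle fm_\alpha\rangle=0$. By (3.9) and (3.10),
$$\lambda\to(\ell_\kappa-d_\kappa-\kappa\langle qm\rangle)/j_\kappa, \tag{3.11}$$
and this limit is positive for small $\kappa$ by (3.8). Since $\|f-\eta h\|_*=O(\eta\xi^{-2})$, Lemma 2.2 and (3.10) imply
$$\gamma_f^2\le\eta^2\xi^{-2}\{\sigma^2+O(\xi^{-1})q\},\qquad|P(\eta h)|\le C\eta^2e^{-\kappa\xi}Pq .$$
Hence $\delta=\delta_\alpha+\gamma_f(\|X\|)X/\|X\|$ satisfies, simultaneously for all $\theta$,
$$D_\delta(\theta)\ge\lambda\eta^2\Psi(\xi\|\theta\|)+\eta^2\xi^{-2}\{\kappa-o(1)\}Pq(\theta).$$
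For $\alpha$ near $1$ this is positive everywhere. It follows that $G(\alpha)\ge\lambda\eta^2$ and $T(\alpha)\ge\lambda j_\kappa\eta^2/\xi^2$. Letting $\alpha\downarrow1$ and then $\kappa\downarrow0$, and using (3.8) and (3.11), we obtain
$$\liminf G(\alpha)/\eta^2\ge I/8,\qquad\liminf\xi^2T(\alpha)/\eta^2\ge I .$$
This proves part 1.

**[part 2]** By part 1, every subsequential limit $\Phi$ of $\Phi_\xi$ has $\Phi(0)=I/8$. So equality holds in (3.7), and Lemma 2.6 gives $\bar\Phi=(I/8)\Phi_0$.

**[part 3]** Part 1 covers an interval $(1,\alpha_0]$. On the compact set $[\alpha_0,\infty]$, $\eta$ lies between positive constants and $G(\alpha)\le p$. It is therefore enough to show that $G$ is bounded away from zero near each point of $(1,\infty]$.

Apply Lemma 2.2 with $H(z)=(-iz)^p(1-iz)^{-p-3}$ and $\kappa=0$. For $t>0$ put
$$\Lambda=\langle h_\tau m_\alpha\rangle/\langle qm_\alpha\rangle,\qquad f=t\Lambda(\Lambda q-h_\tau).$$
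Then $\langle fm_\alpha\rangle=0$ and $|\Lambda|\le\|h_\tau\|_*\le C$. The corresponding estimator satisfies
$$D_\delta\ge\{t\Lambda^2-C_1t|\Lambda|e^{-\tau^2/2}-C_2t^2\Lambda^2\}Pq,$$
with $C_1$ and $C_2$ depending only on $p$. Take $t=1/(4C_2)$. Then $D_\delta\ge\frac12t\Lambda^2Pq$ whenever
$$|\Lambda|>4C_1e^{-\tau^2/2}. \tag{3.12}$$
For fixed $\tau$, $\Lambda$ is continuous in $\alpha$. So we need only show that each $\alpha\in(1,\infty]$ satisfies (3.12) for some $\tau\ge0$.

Suppose not. Then the Fourier transform of $Hm_\alpha$ is $O(e^{-\tau^2/2})$ for $\tau\ge0$. It is also integrable on $\mathbb R$, because $Hm_\alpha$ and its derivative are square integrable. By Fourier inversion, $Hm_\alpha$ extends continuously to the closed upper half-plane and holomorphically to its interior. Dividing by $H$ and reflecting in the real axis, we obtain a holomorphic extension $N$ of $m_\alpha$ to $\mathbb C\setminus\{0\}$.

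If $\alpha=\infty$, then $N(r)=r^{2-p}$ for large $r$, and hence for all $r>0$. This contradicts (2.2). If $\alpha<\infty$, then $N'/N=F_\alpha'/(\alpha F_\alpha)$. By Lemma 2.3 the right side has a pole away from $0$ with residue $1/\alpha$, whereas the residues of the left side there are integers. This is again a contradiction. ∎

For $p=4$ we have $m(z)=(1-e^{-z^2/2})/z^2$, so that $\zeta=\sqrt{2\pi}(1+i)$.

**Corollary 3.1.** *For $p=4$ and $1<\alpha\le2$,*
$$G(\alpha)\asymp(\alpha-1)^2\exp\Big\{-4\sqrt{\pi\log\tfrac1{\alpha-1}}\Big\}.$$

We finally compare $G(\alpha)$ with what $\delta_\alpha$ has already gained. We have
$$R(0,\delta_\alpha)=E_0\big[\{\|X\|^2-\phi_\alpha(\|X\|^2)\}^2/\|X\|^2\big].$$
By (2.3) this may be differentiated at $\alpha=1$. The derivative is negative, because $\phi_1(w)<w$ and, by (1.1), $\partial_\alpha\phi_\alpha(w)>0$ for $w>0$. Since $R(0,\delta_1)=R(0,\delta_{JS})$, the gain $R(0,\delta_{JS})-R(0,\delta_\alpha)$ is of exact order $\varepsilon$ as $\alpha\downarrow1$.

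**Corollary 3.2.** *For fixed $p\ge3$, as $\alpha\downarrow1$,*
$$\frac{G(\alpha)}{R(0,\delta_{JS})-R(0,\delta_\alpha)}\asymp\varepsilon\exp\{-2b\sqrt{2\log(1/\varepsilon)}\}.$$

Theorem 3.1 identifies the leading coefficient only at the admissible end of the family. The exact value of $G(\alpha)$ for a fixed $\alpha>1$, and its behaviour as $p\to\infty$, are not determined here.
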